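# On the Length of Proofs in Admissible Cutting-Plane Systems

Claude

*Autonomous unpublished manuscript*

**Abstract**

The admissible cutting-plane procedures of Pokutta and Schulz include Gomory-Chvátal cuts, split cuts, and Sherali-Adams cuts of any fixed level. We ask whether one family of polynomial-size formulas can force all such procedures to use exponentially many cuts, even though a single cut may depend on the entire formula. The answer is yes for procedures that also commute with permutations of the coordinates. For every $\epsilon>0$ we construct unsatisfiable CNF formulas with $n$ variables and $n^{O(1/\epsilon)}$ clauses on which each of these procedures needs $2^{n^{1-\epsilon}}$ cuts, once $n$ is large enough in terms of the procedure. Cuts may be reused and may have arbitrary coefficients; fewer than $2^{n+1}$ cuts always suffice. Without any symmetry assumption, we prove the same bound for constant-width formulas that depend on the verification degree of the procedure. Hence no admissible procedure is polynomially bounded. The first result becomes false if invariance under permutations or under coordinate duplications is dropped, or if the formulas must have bounded width.

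*Key words and phrases.* Integer programming, propositional proof systems, cutting planes, proof length, branch-and-cut, lifting.

## 1 Introduction.

A cutting-plane proof shows that a polytope $P\subseteq[0,1]^n$ has no integral point by adding valid inequalities until nothing is left. Its cost can be measured by the number of rounds, called rank, or by the number of inequalities, called length. Pokutta and Schulz [2013] isolated six properties shared by the classical methods of generating cuts, and called any procedure with these properties *admissible*. One of them, short verification, asks that each cut depend on at most $p(n)$ inequalities, for a polynomial $p$ chosen by the procedure. From it they deduced a rank lower bound of $\Omega(n/\log n)$ for the whole class. Their hard polytopes have exponentially many inequalities, and the argument counts how many of them must be used. It cannot show that a proof is longer than its input. This suggests the question studied here: is there a family of *polynomial-size* formulas on which every admissible procedure needs exponentially long proofs? There is an obvious obstacle. Whatever the family, $p(n)$ may exceed its number of clauses, and then short verification does not even exclude a refutation by a single cut.

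We show that such a family exists for the admissible procedures that are *symmetric*, i.e., indifferent to the order of the coordinates, as the classical ones are. For each $\epsilon>0$ we give explicit formulas with $n^{O(1/\epsilon)}$ clauses on which every symmetric admissible procedure needs $2^{n^{1-\epsilon}}$ cuts for all large $n$ (Theorem 6.2). The obstacle is overcome by the axiom that a procedure commutes with the duplication of coordinates. It lets us apply short verification in a cube of very small dimension, where $p$ is too small to handle parity. We also prove the bound $2^{n^{1-\epsilon}}$ for *any* sound rule that derives a linear inequality from at most $n^c$ others, using constant-width formulas that depend on $c$ and $\epsilon$ (Theorem 6.1). Thus no admissible procedure, symmetric or not, has polynomial-length refutations of all unsatisfiable formulas. Finally, we construct procedures showing that symmetry, duplication, and unbounded width are each necessary in Theorem 6.2.

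Earlier length bounds mostly treat particular families of cuts. Chvátal et al. [1989] used counting for systems of exponential size. For inputs of polynomial size, exponential bounds were proved for Gomory-Chvátal cuts by Bonet et al. [1997] (with small coefficients) and Pudlák [1997], for branch-and-cut with lift-and-project cuts by Dash [2005], for split cuts by Dash [2010], and for arbitrary sound inferences from two premises by Filmus et al. [2016]. The closest result we know is due to Sheshadri [2026]. It gives, for every $\eta>0$, 4-CNF formulas in $n$ variables that need $2^{\Omega(n^{1/(3+\eta)})}$ lines in a system containing cutting planes and the semidefinite Lovász-Schrijver system. Among results for whole classes of systems, Dash and Dubey [2021] obtained linear rank bounds on Tseitin polytopes for all cuts with a certain rounding property, and de Rezende et al. [2026] obtained superpolynomial length bounds for tree-like semantic systems with bounded line size.

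Our bounds allow cuts to be reused and assume nothing about how cuts are computed. They extend to semidefinite cuts of any fixed level. There they raise the exponent from about $1/3$ to $1-\epsilon$ in terms of the number of variables, on formulas that are wider and have more clauses than those of Sheshadri [2026]. The proofs follow the lifting method of Garg et al. [2020], and Lemma 5.3 is adapted from the triangle lemma of de Rezende et al. [2024]. The restoration of density in that lemma and the Fourier argument in Lemma 5.2 go back to Göös et al. [2016]. We also use Tseitin formulas on expanders [Urquhart, 1987], their critical assignments [Göös and Pitassi, 2018], and parities over a shared pool of variables [Razborov, 2016]. What we add is the treatment of inferences with many premises, above all its reduction to a small cube.

Section 2 fixes the model and draws a consequence of the duplication axiom. Section 3 contains the general upper bound. We define the formulas in Section 4 and study the sets on which an inequality is violated in Section 5. The lower bounds are proved in Section 6 and applied in Section 7. Section 8 shows that their hypotheses are needed.

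## 2 Admissible Procedures and Their Refutations.

All polytopes are rational and lie in a unit cube. The bounds $0\le x\le 1$ are implicit in every system of inequalities. We write $P_I$ for the integer hull of $P$ and $[n]=\{1,\dots,n\}$. Logarithms are to base 2.

**Definition 2.1** (Pokutta and Schulz [2013]). *Let $M$ assign a polytope $M(P)$ to each polytope $P\subseteq[0,1]^n$, for every $n$. Then $M$ is* admissible *if the following hold.*

1. *$P_I\subseteq M(P)\subseteq P$.*
2. *$P\subseteq Q$ implies $M(P)\subseteq M(Q)$.*
3. *$M(P\cap F)=M(P)\cap F$ for each face $F$ of the cube.*
4. *If $x_i<1$ on $P$, then $x_i=0$ on $M(P)$. If $x_i>0$ on $P$, then $x_i=1$ on $M(P)$.*
5. *$M$ commutes with the flips $x_i\mapsto 1-x_i$ and with the duplications $x\mapsto(x,x_i)$.*
6. *There is a polynomial $p$, the* verification degree*, with this property: given a system defining $P$, each inequality valid for $M(P)$ is valid for $M(P')$, where $P'$ is defined by some subsystem of at most $p(n)$ inequalities.*

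We call $M$ *symmetric* if it also commutes with permutations of the coordinates. We may take $p$ to be nondecreasing and at least 2.

For a face $F$ of the cube, let $\Delta_F(x)$ be the sum of $x_i$ over the coordinates that $F$ fixes to 0 and of $1-x_i$ over those that it fixes to 1. A clause is represented by the inequality $\Delta_F(x)\ge1$, where $F$ is the face on which the clause is false. We identify a CNF formula with the resulting system and its polytope. Its *width* is the largest number of literals in a clause.

**Definition 2.2.** *An* $M$-refutation *of $P$ is a sequence of inequalities, called* cuts*, that ends in $0\le-1$. Each cut must be valid for $M(Q)$, where $Q$ consists of the points of $P$ that satisfy all earlier cuts. The* length *is the number of cuts.*

*A* semantic refutation of fan-in $p$ *of a system is defined in the same way, with the following requirement instead. Each cut has at most $p$* premises*, taken from the system and the earlier cuts, and it holds at every $0/1$ point that satisfies its premises.*

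By Property 6, each cut of an $M$-refutation is valid for the $M$-closure of at most $p(n)$ premises. By Property 1, an $M$-refutation is therefore a semantic refutation of fan-in $p(n)$.

Symmetric procedures obey a much stronger restriction. A *substitution* is a map $\phi:[0,1]^d\to[0,1]^n$ such that each coordinate of $\phi(g)$ is $0$, $1$, $g_l$, or $1-g_l$ for some $l\in[d]$.

**Lemma 2.3.** *Let $M$ be symmetric and admissible, let $Q\subseteq[0,1]^n$ be given by a system of inequalities, and let $\phi:[0,1]^d\to[0,1]^n$ be a substitution. Suppose that some inequality valid for $M(Q)$ is violated by $\phi(g)$ for all $g\in\{0,1\}^d$. Then the system contains at most $p(d+1)$ inequalities such that each of these points $\phi(g)$ violates one of them.*

*Proof.* We may discard the variables $g_l$ that do not occur in $\phi$. If $\phi$ has constant coordinates, introduce a variable $g_0$, replace the constants $0$ and $1$ by $g_0$ and $1-g_0$, and let $F$ be the face $g_0=0$. Otherwise let $F$ be the whole cube. The resulting map $\psi$ is a composition of duplications, permutations, and flips, and its domain has dimension at most $d+1$.

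Put $Q'=F\cap\psi^{-1}(Q)$. Symmetry and Properties 2 and 5 give
$$\psi(M(Q'))=M(\psi(Q'))\subseteq M(Q). \tag{1}$$
By convexity, the given inequality is violated on all of $\psi(F)$. Since $M(Q')\subseteq F$, it follows that $M(Q')=\emptyset$.

Now apply Property 6 to the inequality $0\le-1$ and the system for $Q'$ obtained by substitution. We get a subsystem of size at most $p(d+1)$ with empty closure. By Property 1, it has no $0/1$ solution. Each vertex of $F$ therefore violates one of its inequalities, and that inequality comes from the system for $Q$. □

We will play Lemma 2.3 against the fact that few inequalities cannot describe parity (cf. Jeroslow [1975]). Let $d=h^2$, and partition $[d]$ into groups $L_1,\dots,L_h$ of size $h$. For $g\in\{0,1\}^d$, define $\tau(g)\in\mathbb F_2^h$ by $\tau_\nu(g)=\sum_{l\in L_\nu}g_l$.

**Lemma 2.4.** *Let $T=\{g\in\{0,1\}^d: ag>\delta\}$. If $|T|>h2^{d-h}$, then $\tau(T)=\mathbb F_2^h$.*

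*Proof.* Flips only translate $\tau$, so we may assume that $a\ge0$. Obtain $g^*$ from the all-ones vector by setting to 0, in each group, one coordinate with the smallest coefficient. Every value of $\tau$ is attained by some $g\ge g^*$. Hence, if $T$ misses a value of $\tau$, then $g^*\notin T$. Any $g$ with a zero in every group satisfies $ag\le ag^*$, and then is not in $T$ either. Each point of $T$ is thus equal to 1 on an entire group, so $|T|\le h2^{d-h}$. □

## 3 A Universal Upper Bound.

A *branch-and-cut refutation* with $M$ is a binary tree whose nodes are faces of the cube. The root is the cube itself, and the children of a node fix one more coordinate to 0 and to 1. The local polytope at a node $F$ is the intersection of $P\cap F$ with the cuts added so far at $F$ and at its ancestors. Any inequality valid for its $M$-closure may be added as a cut. At each leaf the local polytope must become empty. The *size* is the number of nodes plus the number of cuts. The following tilting argument is standard; see Dash [2005].

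**Lemma 3.1.** *Let $M$ be admissible. A branch-and-cut refutation of size $S$ yields an $M$-refutation of length at most $S$. In particular, every polytope $P\subseteq[0,1]^n$ with $P_I=\emptyset$ has an $M$-refutation of length less than $2^{n+1}$.*

*Proof.* Traverse the tree depth-first. We maintain a polytope $Q$, obtained from $P$ by global cuts, such that $Q\cap F$ lies in the local polytope of the current node $F$. A local cut $ax\le\delta$ is then valid for $M(Q\cap F)=M(Q)\cap F$. Since $M(Q)$ is a polytope, $ax-\mu\Delta_F(x)\le\delta$ is valid for $M(Q)$ when $\mu$ is large. We add this inequality as a global cut.

When we leave a leaf $F$, we have $Q\cap F=\emptyset$. Suppose that $Q$ misses both children of $F$. Then the branching coordinate is strictly between 0 and 1 on $Q\cap F$, so $M(Q\cap F)=\emptyset$ by Property 4. Tilting $0\le-1$ gives one more cut, after which $Q\cap F=\emptyset$. At the root we end with $0\le-1$ itself.

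For the last assertion, branch on all coordinates. □

## 4 The Hard Formulas.

Fix an explicit infinite family of 3-regular graphs $G=(V,E)$ and a constant $\eta>0$ such that at least $\eta|C|$ edges leave each $C\subseteq V$ with $|C|\le|V|/2$ (see, e.g., Morgenstern [1994]). Let $N=|E|$. Our formulas have two constant integer parameters $q\ge2$ and $r\ge1$, and a positive integer parameter $d=o(\log N)$. From now on, $N$ is sufficiently large. Put
$$b=\lceil N^{1/q}\rceil,\qquad m=b^{q+1},\qquad W=\lfloor N^{1-1/q}\rfloor,\qquad k=W\lceil\log(2+4Nm^r)\rceil .$$
Then $m\ge N^{1+1/q}$ and $k\le N$.

**Parity equations.** Fix $v_0\in V$. For $z\in\mathbb F_2^E$, the *equation at $v$* requires the sum of $z_i$ over the three edges $i$ at $v$ to be 1 if $v=v_0$, and 0 otherwise. Summing over $v$ shows that the equations have no common solution. We call $z$ *$v$-critical* if the equation at $v$ is the only one that fails. For example, $z=0$ is $v_0$-critical.

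For $I\subseteq E$ with $|I|\le W$, let $\Gamma(I)$ be the vertex set of the largest component of $G-I$. We call $\gamma\in\mathbb F_2^I$ *safe* if it extends to a $v$-critical vector for some $v\in\Gamma(I)$. The empty assignment is safe.

**Lemma 4.1.** *If $|I|\le W$, then $|V\setminus\Gamma(I)|\le2W/\eta<|V|/2$. A safe $\gamma\in\mathbb F_2^I$ has a $v$-critical extension for every $v\in\Gamma(I)$.*

*Proof.* A component $C$ of $G-I$ with $|C|\le|V|/2$ is left by at least $\eta|C|$ edges of $I$. These components thus have at most $2W/\eta$ vertices in total, and the remaining vertices form one component. Adding the incidence vector of a $v$–$v'$ path in $G-I$ turns a $v$-critical extension into a $v'$-critical one. □

**Pointers and tables.** A *table* $y\in Y:=(\mathbb F_2^d)^m$ consists of $m$ cells of $d$ bits each. Every edge $i$ has a *pointer* $u_i=(u_{i,1},\dots,u_{i,r})\in[m]^r$. Let $U:=([m]^r)^E$. A pair $(u,y)\in U\times Y$ determines a vector $z(u,y)\in\mathbb F_2^E$ by
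$$z_i(u,y)=\sum_{s=1}^r\sum_{l=1}^d y_{u_{i,s},\,l}.$$

To encode the pointers, identify $[m]$ with $[b]^{q+1}$, so that each pointer has $r(q+1)$ digits. Each digit gets Boolean variables $\xi_1,\dots,\xi_{b-1}$, supplemented by the constants $\xi_0=1$ and $\xi_b=0$. It *admits* the value $\nu\in[b]$ if $\xi_{\nu-1}=1$ and $\xi_\nu=0$. Every assignment admits at least one value, and $1^{\nu-1}0^{b-\nu}$ admits only $\nu$. Using these latter assignments, we regard $U\times Y$ as a set of $0/1$ points.

**Definition 4.2.** *The variables of $\Phi(G,q,r,d)$ are the table bits and the digit variables. Consider a vertex $v$, values for the pointers of the three edges at $v$, and an assignment to the cells they name under which the equation at $v$ fails. For each such choice, the formula has a clause stating that some digit does not admit its chosen value or some bit of these cells differs from its chosen value.*

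The formula is unsatisfiable: given any assignment, pick an admitted value for each digit and a vertex whose equation fails. Its number of variables is
$$n=Nr(q+1)(b-1)+md=N^{1+1/q+o(1)}.$$
Its width is at most $3r(2q+2+d)$, and it has at most $Nm^{3r}2^{3rd}\le n^{3r+1}$ clauses. Moreover, $W=n^{1-2/(q+1)-o(1)}$. Therefore
$$n^{3r+1}+2^{n^{1-\epsilon}}\le 2^{W-1}\qquad\text{if } q\ge 2/\epsilon. \tag{2}$$

## 5 Rectangles in Violation Sets.

The *density* of a subset of $U$, or of a set of tables, is its measure under the uniform distribution. Expectations over a set refer to a uniformly random element.

**Definition 5.1.** *A nonempty set $A\subseteq U$ is* spread with core $I\subseteq E$ *if $|I|\le W$, all members of $A$ agree on $I$, and*
$$\Pr_{u\in A}[u_J=\beta]\le(2/m^r)^{|J|}\qquad\text{for all } J\subseteq E\setminus I \text{ and all }\beta .$$
*A set $A\times B\subseteq U\times Y$ is a* structured rectangle *with core $I$ and* label *$\gamma\in\mathbb F_2^I$ if $A$ is spread with core $I$, $B$ has density at least $2^{-k}$, and $z(u,y)_I=\gamma$ throughout $A\times B$.*

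Our first lemma finds pointers for which the values outside the core can be prescribed freely. We need it for cells of varying size and for large subsets of spread sets.

**Lemma 5.2.** *Let $A$ be spread with core $I$, and let $A'\subseteq A$ with $|A'|\ge|A|/K$. Let $\Sigma=\mathbb F_2^D$, and let $\mathcal B\subseteq\Sigma^m$ have density at least $2^{-t}$, where $t$ is a positive integer. Suppose that*
$$KN2^{D+2}\left(\frac{4(t+rN)}{m}\right)^{r/4}\le1. \tag{3}$$
*Then there is $u\in A'$ such that $y\mapsto\big(\sum_{s=1}^r y_{u_{i,s}}\big)_{i\in E\setminus I}$ maps $\mathcal B$ onto $\Sigma^{E\setminus I}$.*

*Proof.* Put $L=2(t+rN)$ and $\theta=2L/m$. For nonzero $\chi\in\Sigma$, let
$$\operatorname{bias}_\chi(y)=\frac1m\sum_{e=1}^m(-1)^{\langle\chi,y_e\rangle}.$$
For uniform $y\in\Sigma^m$ this is an average of $m$ independent signs, so its $L$-th moment is at most $(L/m)^{L/2}$. If $y,y'$ are drawn independently from $\mathcal B$, then $y+y'$ takes each value with probability at most $2^t|\Sigma|^{-m}$. Hence
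$$\mathbb E_{y,y'\in\mathcal B}\,\operatorname{bias}_\chi(y+y')^L\le2^t(L/m)^{L/2}\le\theta^{L/2}. \tag{4}$$

Let $\boldsymbol\chi=(\chi_i)\in\Sigma^{E\setminus I}$ have support $J\neq\emptyset$, and consider the Fourier coefficient
$$f_{\boldsymbol\chi}(u)=\mathbb E_{y\in\mathcal B}\prod_{i\in J}\prod_{s=1}^r(-1)^{\langle\chi_i,\,y_{u_{i,s}}\rangle}.$$
For uniform $u\in U$, the entries $u_{i,s}$ are independent. Since $r|J|\le L$, Hölder's inequality and (4) give
$$\mathbb E_{u\in U}\,f_{\boldsymbol\chi}(u)^2=\mathbb E_{y,y'\in\mathcal B}\prod_{i\in J}\operatorname{bias}_{\chi_i}(y+y')^r\le\theta^{r|J|/2}.$$
The function $f_{\boldsymbol\chi}$ depends only on $u_J$. On $A'$, each value of $u_J$ has at most $K2^{|J|}$ times its uniform probability. Thus $\mathbb E_{u\in A'}|f_{\boldsymbol\chi}(u)|\le K(2\theta^{r/4})^{|J|}$, and
$$\mathbb E_{u\in A'}\sum_{\boldsymbol\chi\ne0}|f_{\boldsymbol\chi}(u)|\le K\Big(\big(1+2^{D+1}\theta^{r/4}\big)^N-1\Big)<1.$$
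The last step uses (3) and the inequality $\exp(\zeta)-1<2\zeta$ for $0<\zeta\le1/2$. Choose $u\in A'$ with $\sum_{\boldsymbol\chi\ne0}|f_{\boldsymbol\chi}(u)|<1$. By Fourier inversion, every element of $\Sigma^{E\setminus I}$ is attained with positive probability. □

The *violation set* of a linear inequality is the set $H\subseteq U\times Y$ on which it fails. Its *slices* are the sets $H[u]=\{y:(u,y)\in H\}$. A linear form is a function of $u$ plus a function of $y$, so the slices of $H$ are totally ordered by inclusion.

**Lemma 5.3.** *Let $H$ be a violation set, $U_0\subseteq U$, and $Y_0\subseteq Y$. One can remove sets of density at most $2^{-W}$ from $U_0$ and $Y_0$, leaving $U_1$ and $Y_1$, and assign to each $u\in U_1$ a set $I(u)$ of at most $W$ edges, so that the following holds. For every $(u,y)\in H\cap(U_1\times Y_1)$, the set $H\cap(U_0\times Y_0)$ contains a structured rectangle with core $I(u)$ and label $z(u,y)_{I(u)}$.*

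*Proof.* We first show that every $A_0\subseteq U$ of density at least $2^{-W}$ has a spread subset. Take an inclusion-maximal $I$ such that $\Pr_{u\in A_0}[u_I=\alpha]\ge(2/m^r)^{|I|}$ for some $\alpha$, and let $A=\{u\in A_0:u_I=\alpha\}$. Maximality gives the inequalities of Definition 5.1. The density of $A$ is at least $2^{|I|-W}m^{-r|I|}$ and at most $m^{-r|I|}$, so $|I|\le W$.

Call a spread set $A\subseteq U_0$ a *witness* for $u\in U_0$ if its members agree with $u$ on its core and their slices all contain $H[u]$. Every spread subset of $U_0$ is a witness for a member with smallest slice. The elements without a witness therefore contain no spread set, and have density less than $2^{-W}$. Remove them. For each remaining $u$, fix a witness and let $I(u)$ be its core.

For each pair $(I,\alpha)$ of the form $(I(u),u_{I(u)})$, choose among the corresponding $u\in U_1$ an element $u^*$ with largest slice. For $\gamma\in\mathbb F_2^I$, put
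$$B_{I,\alpha,\gamma}=\{y\in Y_0\cap H[u^*]: z(u^*,y)_I=\gamma\}.$$
There are at most $(1+2Nm^r)^W\le2^{k-W}$ such sets. Remove from $Y_0$ all those of density less than $2^{-k}$.

Now let $(u,y)\in H\cap(U_1\times Y_1)$, and put $I=I(u)$, $\alpha=u_I$, and $\gamma=z(u,y)_I$. Then $y\in H[u]\subseteq H[u^*]$ and $z(u^*,y)_I=\gamma$. Hence $y\in B_{I,\alpha,\gamma}$, so this set was not removed. Its product with the witness of $u^*$ is the required rectangle. □

The next lemma finds, in any short refutation, a cut that excludes a rectangle in which the earlier inequalities miss most critical vectors.

**Lemma 5.4.** *Consider a list of $S\le2^{W-1}$ inequalities that consists of the clauses of $\Phi(G,q,r,d)$ followed by cuts, the last being $0\le-1$. Let $H_1,\dots,H_S$ be the violation sets. There exist a cut with index $j$, a structured rectangle $A\times B\subseteq H_j$ with a safe label, and sets $I_{j'}(u)$ of at most $W$ edges for $j'<j$ and $u\in A$, such that:*

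$(*)$ *If $j'<j$, $(u,y)\in A\times B$, and $z(u,y)$ is $v$-critical for some $v\in\Gamma(I_{j'}(u))$, then $(u,y)\notin H_{j'}$.*

*Proof.* Start with $U_1=U$ and $Y_1=Y$. Apply Lemma 5.3 successively to $H_j$, $U_j$, $Y_j$ to obtain $U_{j+1}$, $Y_{j+1}$, and the sets $I_j(u)$. Call $j$ *alive* if $H_j\cap(U_j\times Y_j)$ contains a structured rectangle with a safe label.

The index $S$ is alive. Indeed, $H_S=U\times Y$, and $U_S$ and $Y_S$ have density at least $1/2$. So $U_S\times Y_S$ is structured with empty core.

No clause is alive. On the violation set of a clause belonging to $v$, the pointers of the three edges at $v$ are constant and the equation at $v$ fails. A spread set is not constant on any edge outside its core. A structured rectangle in this violation set therefore has all three edges in its core $I$, and its label violates the equation at $v$. Since $v$ is isolated in $G-I$, we have $v\notin\Gamma(I)$, and the label is not safe.

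Let $j$ be the first index that is alive, with rectangle $A\times B$. For $j'<j$ we have $A\times B\subseteq U_{j'+1}\times Y_{j'+1}$. If $(*)$ failed at $(u,y)$, then Lemma 5.3 would give a structured rectangle for $j'$ whose label, $z(u,y)_{I_{j'}(u)}$, is safe. Then $j'$ would be alive. □

## 6 The Lower Bounds.

We begin with the bound that uses only the number of premises. Here the pointers are made long in comparison with the fan-in.

**Theorem 6.1.** *Let $0<\epsilon<1$, let $c$ be a positive integer, and put $q=\lceil2/\epsilon\rceil$ and $r=8q(c+1)$. The unsatisfiable formulas $\Phi(G,q,r,1)$ have width $O(c/\epsilon^2)$. When their number $n$ of variables is large, every semantic refutation of fan-in $n^c$ has length at least $2^{n^{1-\epsilon}}$. In particular, this bound holds for every admissible procedure whose verification degree is at most $n^c$ for large $n$.*

*Proof.* Suppose that there is a shorter refutation. By (2), Lemma 5.4 applies. Let $j$ and $A\times B$ be as in that lemma, with core $I$ and label $\gamma$. Put $K=n^c\le N^{2c}$.

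The violation sets of the at most $K$ premises of cut $j$ cover $A\times B$. For each $u\in A$, choose a premise whose slice at $u$ contains at least a $1/K$ fraction of $B$. Some premise $j'$ is chosen on a set $A'\subseteq A$ with $|A'|\ge|A|/K$. Let $B'$ be the intersection of $B$ with the smallest of the slices $H_{j'}[u]$, $u\in A'$. Then $A'\times B'\subseteq H_{j'}$, and $B'$ has density at least $2^{-k}/K\ge2^{-2N}$.

Apply Lemma 5.2 to $A'$ and $B'$ with $D=1$ and $t=2N$. This is permitted, because the left-hand side of (3) is at most
$$8N^{2c+1}\big(4(r+2)N^{-1/q}\big)^{2q(c+1)}=O(1/N).$$
We obtain $u\in A'$ such that $z(u,y)$ runs through all extensions of $\gamma$ as $y$ runs through $B'$. By Lemma 4.1, there is a vertex $v\in\Gamma(I)\cap\Gamma(I_{j'}(u))$, and $\gamma$ has a $v$-critical extension. Choose $y\in B'$ that produces this extension. Then $(u,y)\in H_{j'}$, contrary to $(*)$. □

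For the main theorem, the pointer length $r$ must not depend on the procedure. We let the cells grow slowly instead.

**Theorem 6.2.** *Let $0<\epsilon<1$, $q=\lceil2/\epsilon\rceil$, and $r=8q$. Let $h=h(N)$ be an integer function with $h\to\infty$ and $h^2=o(\log N)$, for instance $h=\lceil\log\log N\rceil$, and let $d=h^2$. The unsatisfiable formulas $\Phi(G,q,r,d)$ have width $O_\epsilon(h^2)$ and, for large $n$, at most $n^{24q+1}$ clauses. For every symmetric admissible procedure $M$ there is $n_0$ such that, when $n\ge n_0$, every $M$-refutation of $\Phi(G,q,r,d)$ has length at least $2^{n^{1-\epsilon}}$.*

*Proof.* Let $p$ be the verification degree of $M$. Since $h\to\infty$ and $W/|V|=O(N^{-1/q})$, for large $N$ we have
$$p(n)\left(\frac{4W}{\eta|V|}\right)^h<1\qquad\text{and}\qquad h\,p(h^2+1)<2^h. \tag{5}$$
Suppose that there is a shorter refutation. By (2), we may take $j$ and $A\times B$ from Lemma 5.4, with core $I$ and label $\gamma$. There is a set $\Pi$ of at most $p(n)$ earlier inequalities such that cut $j$ is valid for $M(Q)$, where $Q$ is the polytope defined by $\Pi$. We will place a $d$-dimensional cube inside $A\times B$ and apply Lemma 2.3 to it.

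*Step 1: $B$ contains many cubes.* The $l$-th *layer* of a table consists of the $l$-th bits of all its cells. For $y^0,y^1\in Y$ and $g\in\{0,1\}^d$, let $y(g)$ be the table whose $l$-th layer is that of $y^{g_l}$. Define
$$\mathcal B=\{(y^0,y^1)\in Y^2: y(g)\in B\text{ for all }g\in\{0,1\}^d\}.$$
We bound its density by the box argument of Erdős [1964]. Sample each of the first $l$ layers twice and each other layer once, and let $\pi_l$ be the probability that all $2^l$ resulting tables lie in $B$. Conditioning on all layers except the $l$-th and applying the Cauchy-Schwarz inequality gives $\pi_l\ge\pi_{l-1}^2$. As $\pi_0\ge2^{-k}\ge 2^{-N}$, the density $\pi_d$ of $\mathcal B$ is at least $2^{-2^dN}$.

*Step 2: Choice of the pointers.* Regard $(y^0,y^1)$ as one table with cells in $\mathbb F_2^{2d}$. Apply Lemma 5.2 with $A'=A$, $K=1$, $D=2d$, and $t=2^dN$. Since $2^d=N^{o(1)}$ and $r/4=2q$, the left-hand side of (3) is at most $N^{-1+o(1)}$. We obtain $u\in A$ such that the bits
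$$\sigma^{e}_{i,l}=\sum_{s=1}^r y^{e}_{u_{i,s},\,l}\qquad(i\in E\setminus I,\ l\in[d],\ e\in\{0,1\})$$
can be prescribed arbitrarily by a choice of $(y^0,y^1)\in\mathcal B$. This fixes the sets $I_{j'}(u)$ for $j'\in\Pi$.

*Step 3: Choice of $h$ critical vectors.* Draw $v_1,\dots,v_h$ independently and uniformly from $\Gamma(I)$. For a fixed $j'\in\Pi$, Lemma 4.1 shows that all of them miss $\Gamma(I_{j'}(u))$ with probability at most $(4W/(\eta|V|))^h$. By (5), we can fix them so that
$$\text{for every } j'\in\Pi \text{ there is } \nu\in[h] \text{ with } v_\nu\in\Gamma(I_{j'}(u)). \tag{6}$$
Let $z^\nu$ be a $v_\nu$-critical extension of $\gamma$.

*Step 4: Choice of the cube.* Use the groups $L_1,\dots,L_h$ and the map $\tau$ of Lemma 2.4. By Step 2, there is $(y^0,y^1)\in\mathcal B$ such that, for all $i\in E\setminus I$,
$$\sum_{l=1}^d\sigma^0_{i,l}=z^1_i\qquad\text{and}\qquad\sigma^1_{i,l}=\sigma^0_{i,l}+z^1_i+z^\nu_i\quad(\nu\in[h],\ l\in L_\nu).$$
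For these edges, $z_i(u,y(g))=\sum_l\sigma^{g_l}_{i,l}$. Consequently,
$$z(u,y(g))=z^1+\sum_{\nu=1}^h\tau_\nu(g)\,(z^1+z^\nu). \tag{7}$$
Equation (7) also holds on $I$, where both sides equal $\gamma$. In particular, $z(u,y(g))=z^\nu$ whenever $\tau(g)$ is the $\nu$-th unit vector.

*Step 5: Verification in the small cube.* As a function of $g$, each coordinate of $\phi(g):=(u,y(g))$ is a constant, some $g_l$, or some $1-g_l$. Thus $\phi$ defines a substitution. It maps $\{0,1\}^d$ into $A\times B$, where cut $j$ is violated. By Lemma 2.3, some $j'\in\Pi$ is violated by $\phi(g)$ for at least $2^d/p(d+1)$ vectors $g$. By (5), this number exceeds $h2^{d-h}$.

Choose $\nu$ for this $j'$ according to (6). Since $\phi$ is affine, Lemma 2.4 gives a vector $g$ such that $\phi(g)\in H_{j'}$ and $\tau(g)$ is the $\nu$-th unit vector. By (7), $z(u,y(g))$ is $v_\nu$-critical. This contradicts $(*)$. □

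## 7 Implications for Branch-and-Cut, Rank, and Semidefinite Cuts.

**Corollary 7.1.** *Let $M$ be symmetric and admissible, and consider the formulas of Theorem 6.2 for large $n$. Every branch-and-cut refutation with $M$ has size at least $2^{n^{1-\epsilon}}$. Moreover, $\Omega(n^{1-\epsilon}/\log n)$ rounds of $M$ are needed to reach the empty set. The same holds for an arbitrary admissible $M$ on the formulas of Theorem 6.1, with $c$ chosen according to its verification degree.*

*Proof.* The first assertion follows from Lemma 3.1. If $\rho$ rounds produce the empty set, then tracing $0\le-1$ back through Property 6 gives a refutation with at most $1+p(n)+\dots+p(n)^{\rho-1}\le p(n)^\rho$ cuts. □

Semidefinite closures need not be polytopes, so they fall outside Definition 2.1. The proofs of the two theorems nevertheless apply to them. Fix $\ell\ge1$, and let $P$ be given by inequalities $a_ix\le\delta_i$, including the bounds. Consider the linear functionals $\mathcal L$ on polynomials of degree at most $2\ell+1$, modulo $x_i^2=x_i$, that satisfy
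$$\mathcal L(1)=1,\qquad\mathcal L\big(f^2\,(\delta_i-a_ix)\big)\ge0\quad\text{for all } i \text{ and all } f \text{ of degree at most }\ell .$$
Let $M_\ell(P)$ be the set of the points $(\mathcal L(x_1),\dots,\mathcal L(x_n))$. This is a version of the relaxation of Lasserre [2001]. Already $M_1(P)$ is contained in the closure $N_+(P)$ of Lovász and Schrijver [1991].

**Corollary 7.2.** *For each fixed $\ell$, the bound of Theorem 6.2 holds for $M_\ell$-refutations, and so does that of Theorem 6.1 when $c\ge2\ell+2$. In particular, these bounds apply to refutations by $N_+$-cuts.*

*Proof.* The two proofs use only Properties 1 and 6 and the inclusion $\psi(M(Q'))\subseteq M(Q)$ from (1). Property 1 follows by evaluating at integral points and by taking $f=1$. Each inequality of the system imposes a convex condition on $\mathcal L$, and so does the violation of a given cut. Helly's theorem in the space of functionals therefore gives Property 6 with $p(n)=O(n^{2\ell+1})$. Finally, if $\mathcal L$ is feasible for $Q'$, then $f\mapsto\mathcal L(f\circ\psi)$ is feasible for $Q$. This gives the inclusion. □

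## 8 Procedures with Short Refutations.

We now show that Theorem 6.2 needs unbounded width, duplication, and symmetry. All three examples come from one construction. Let $\mathcal R$ be a class of polytopes without integral points that contains the empty polytope of every cube and is closed under flips and under passing to subpolytopes. Define
$$M_{\mathcal R}(P)=\{x\in P:\Delta_F(x)\ge1\text{ for every face }F\text{ of the cube with }P\cap F\in\mathcal R\}.$$

**Lemma 8.1.** *$M_{\mathcal R}$ has Properties 1–4 and commutes with flips. It commutes with a duplication $\lambda$ if $P\in\mathcal R\Leftrightarrow\lambda(P)\in\mathcal R$ for all $P$. If $P\in\mathcal R$, then $M_{\mathcal R}(P)=\emptyset$.*

*Proof.* Properties 1 and 2 and the claim about flips are immediate. For Property 4, take $F$ to be a facet that misses $P$. For the last claim, take $F$ to be the whole cube.

One inclusion in Property 3 follows from Properties 1 and 2. For the other, let $F'$ be a face, let $x\in M_{\mathcal R}(P)\cap F'$, and suppose that $P\cap F'\cap F\in\mathcal R$. If $F\cap F'=\emptyset$, then $\Delta_F(x)\ge1$. Otherwise $\Delta_F(x)=\Delta_{F\cap F'}(x)\ge1$.

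For duplications, let $F$ be a face of $[0,1]^{n+1}$ and $F'=\lambda^{-1}(F)$. If $F'=\emptyset$, then $\Delta_F\circ\lambda\ge1$ on the whole cube. Otherwise $F'$ is a face, $\lambda(P)\cap F=\lambda(P\cap F')$, and $\Delta_F\circ\lambda\ge\Delta_{F'}$, with equality when $F=F'\times[0,1]$. Hence $x\in M_{\mathcal R}(P)$ if and only if $\lambda(x)\in M_{\mathcal R}(\lambda(P))$. □

**Theorem 8.2.** *Let $\omega\ge2$ and $c\ge1$ be integers, and let $0<\epsilon<1$.*

1. *Some symmetric admissible procedure refutes every unsatisfiable CNF formula of width at most $\omega$ with one cut.*
2. *Some symmetric procedure that meets all requirements of Definition 2.1 except the one on duplications refutes every unsatisfiable CNF formula with at most $n^c$ clauses with one cut.*
3. *Some admissible procedure refutes every unsatisfiable CNF formula with at most $n^c$ clauses with at most $2^{n^\epsilon+3}$ cuts.*

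*Proof.* A *cover* for $P\subseteq[0,1]^n$ is a set of faces of the cube that miss $P$ and together contain $\{0,1\}^n$. The clauses of an unsatisfiable formula provide a cover for its polytope. In the three cases, let $P\in\mathcal R$ mean, respectively:

1. $P$ has a cover by faces of codimension at most $\omega$.
2. $P$ has a cover by at most $n^c$ faces.
3. For some $0\le j\le n$, $P$ lies in a face that fixes the first $j$ coordinates, and $P$ has a cover in which at most $j^{\lceil c/\epsilon\rceil}$ faces have codimension greater than 2.

Lemma 8.1 applies to each class. The first two are invariant under permutations.

We check Property 6. By Helly's theorem, an inequality valid for $M_{\mathcal R}(P)$ follows, within the cube, from at most $n+1$ of the inequalities that define $M_{\mathcal R}(P)$. Each of these belongs to the system for $P$ or comes from a condition $P\cap F\in\mathcal R$. Such a condition is certified by polynomially many statements that $P$ misses a convex set. (Containment in a face $F'$ means missing $\{\Delta_{F'}>0\}$.) By Helly's theorem again, each statement follows from at most $n+1$ inequalities of the system.

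Next we check that the first and third classes respect $\lambda(x)=(x,x_i)$. From a cover for $P$ we get one for $\lambda(P)$ by multiplying each face by $[0,1]$ and adding the two faces of codimension 2 that fix $x_i$ and $x_{n+1}$ to different values. Conversely, the nonempty preimages of the faces in a cover for $\lambda(P)$ form a cover for $P$, and codimensions do not increase. In the third class we keep the same $j$. The only exception is $j=n+1$. In that case $\lambda(P)$ lies in a vertex and has no integral point, so $P=\emptyset\in\mathcal R$.

Parts 1 and 2 now follow from the last claim of Lemma 8.1. For Part 3, branch on the first $j=\lceil n^\epsilon\rceil$ coordinates. At each leaf the local polytope belongs to $\mathcal R$, so one cut refutes it. Lemma 3.1 gives a refutation of length at most $2^{j+2}\le2^{n^\epsilon+3}$. □

## 9 Conclusion.

The axioms of admissibility suffice for exponential lower bounds on the length of refutations of polynomial-size formulas. Soundness and short verification give, for each procedure, constant-width formulas that need $2^{n^{1-\epsilon}}$ cuts. With invariance under duplications and permutations, the order of the quantifiers can be reversed, and one family of formulas is hard for all procedures. By Theorem 8.2, neither invariance is enough on its own for a bound of this strength.

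We do not know whether a single polynomial-size family can force every symmetric admissible procedure to use $2^{\Omega(n)}$ cuts. Our arguments also do not cover proofs that introduce new variables or branch on general split disjunctions.

## References

M. Bonet, T. Pitassi, and R. Raz. Lower bounds for cutting planes proofs with small coefficients. *Journal of Symbolic Logic*, 62:708–728, 1997.

V. Chvátal, W. Cook, and M. Hartmann. On cutting-plane proofs in combinatorial optimization. *Linear Algebra and its Applications*, 114:455–499, 1989.

S. Dash. Exponential lower bounds on the lengths of some classes of branch-and-cut proofs. *Mathematics of Operations Research*, 30:678–700, 2005.

S. Dash. On the complexity of cutting-plane proofs using split cuts. *Operations Research Letters*, 38:109–114, 2010.

S. Dash and Y. Dubey. On polytopes with linear rank with respect to generalizations of the split closure. arXiv:2110.04344, 2021.

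S. F. de Rezende, N. Fleming, D. A. Janett, J. Nordström, and S. Pang. Truly supercritical trade-offs for resolution, cutting planes, monotone circuits, and Weisfeiler-Leman. arXiv:2411.14267, 2024.

S. F. de Rezende, D. Engström, Y. Ghannane, and K. Risse. Superpolynomial length lower bounds for tree-like semantic proof systems with bounded line size. arXiv:2604.28172, 2026.

P. Erdős. On extremal problems of graphs and generalized graphs. *Israel Journal of Mathematics*, 2:183–190, 1964.

Y. Filmus, P. Hrubeš, and M. Lauria. Semantic versus syntactic cutting planes. In *Proceedings of the 33rd Symposium on Theoretical Aspects of Computer Science*, 2016.

A. Garg, M. Göös, P. Kamath, and D. Sokolov. Monotone circuit lower bounds from resolution. *Theory of Computing*, 16(13):1–30, 2020.

M. Göös, S. Lovett, R. Meka, T. Watson, and D. Zuckerman. Rectangles are nonnegative juntas. *SIAM Journal on Computing*, 45:1835–1869, 2016.

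M. Göös and T. Pitassi. Communication lower bounds via critical block sensitivity. *SIAM Journal on Computing*, 47:1778–1806, 2018.

R. Jeroslow. On defining sets of vertices of the hypercube by linear inequalities. *Discrete Mathematics*, 11:119–124, 1975.

J. Lasserre. An explicit exact SDP relaxation for nonlinear 0-1 programs. *Lecture Notes in Computer Science*, 2081:293–303, 2001.

L. Lovász and A. Schrijver. Cones of matrices and set-functions and 0-1 optimization. *SIAM Journal on Optimization*, 1:166–190, 1991.

M. Morgenstern. Existence and explicit constructions of $q+1$ regular Ramanujan graphs for every prime power $q$. *Journal of Combinatorial Theory, Series B*, 62:44–62, 1994.

S. Pokutta and A. S. Schulz. On the rank of cutting-plane proof systems. Optimization Online, 2013. Preliminary version in *Proceedings of the 14th Conference on Integer Programming and Combinatorial Optimization*, 2010.

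P. Pudlák. Lower bounds for resolution and cutting plane proofs and monotone computations. *Journal of Symbolic Logic*, 62:981–998, 1997.

A. Razborov. A new kind of tradeoffs in propositional proof complexity. *Journal of the ACM*, 63(2), 2016.

K. Sheshadri. Exponential lower bounds for DAG-like Lovász-Schrijver proofs with squares. arXiv:2607.23471, 2026.

A. Urquhart. Hard examples for resolution. *Journal of the ACM*, 34:209–219, 1987.
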